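# Trained on One Dictionary, Transformers Provably Learn Unseen Concepts in Context from Logarithmically Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear geometry of concepts in language models is often proposed as the reason for their out-of-distribution in-context learning. Existing guarantees for this geometry require the task's concept to be built from concepts learned in training. We prove that no learned concept is needed.

In our model, words combine $K$ independent concepts along an orthonormal dictionary. A prompt contains unlabeled words, $L$ labeled demonstrations and a query. We train all query, key and value matrices of a deep softmax attention network by gradient flow on the cross-entropy loss, using a single dictionary. With polynomial depth and polynomially many unlabeled words, the trained network nearly matches an oracle that is told the task, on *every* dictionary, from $L=O(\log K)$ demonstrations.

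This holds for every symmetric sub-Gaussian concept distribution except the Gaussian, for which every method needs $\Omega(K)$ demonstrations. For words with Gaussian noise, linear attention of any depth also needs $\Omega(K)$ demonstrations in the long-context limit. Finally, on noiseless sparse-coding prompts, an explicit network of depth $O(\log\log K)$ matches the Bayes classifier that knows the dictionary, at every $L$. The mechanism is that softmax attention over polysemous words acts as an autoencoder whose weights are the unknown dictionary.

## 1 Introduction

Language models appear to represent concepts as directions, with independent concepts nearly orthogonal and each word combining many of them [4]. They also solve new tasks from a few demonstrations, which is called in-context learning (ICL). Reizinger et al. [5] asked whether this geometry explains out-of-distribution (OOD) generalization.

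Bu et al. [1] proposed a sparse-coding prompt model for this question. The words of a prompt share one *co-concept*, which determines their labels. Their OOD result covers test concepts in the conic hull of the training concepts. This is a strong restriction: the only orthonormal bases inside the conic hull of an orthonormal basis are its permutations. Moreover, each word in their training model carries few concepts, so the co-concept is visible in inner products between words.

There is an obstacle to removing both restrictions. A learner that knows the dictionary can select one of $K$ concepts from $O(\log K)$ demonstrations. A learner that treats all dictionaries alike is rotation invariant, and such learners can need $\Omega(K)$ examples to find one relevant feature [6]. Efficiency therefore seems to require remembering the concepts.

> **Essential Question.** Can multi-concept geometry by itself make ICL efficient, when none of the concepts appeared in training?

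We show that it can. A context contains ordinary unlabeled words as well as demonstrations. In our model their mean and covariance reveal nothing about the dictionary. Softmax attention nevertheless extracts the dictionary from them, and training finds weights that use it. Our contributions are as follows.

1. **Training on one dictionary generalizes to all.** End-to-end gradient flow on a deep softmax network comes within $\varepsilon$ of the global minimum of the cross-entropy loss and stays there. The network then solves tasks on every orthonormal dictionary from $O(\log K)$ demonstrations (Theorem 1). A finite-sample version also holds (Proposition 1).
2. **Not knowing the dictionary costs no demonstrations.** On noiseless sparse-coding prompts, one fixed network of depth $O(\log\log K)$ matches the dictionary-aware Bayes classifier at every $L$. It also learns majority votes of unseen concepts (Theorem 2).
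3. **The ingredients are necessary.** With Gaussian concepts, $\Omega(K)$ demonstrations are needed. For noisy words, the same holds without the unlabeled words, or with only the first two moments of their distribution (Theorem 3).

## 2 Related Work

**Concept Geometry and OOD In-Context Learning.** The closest works are [1] and its sequel [2]. The sequel allows new low-level features, but its task vectors remain conic combinations of trained ones. Li et al. [3] allow certain linear combinations of training patterns. Tokens carry few concepts in all three works. Here a word carries a constant fraction of the concepts, and the test dictionary is arbitrary.

**Unlabeled Data and Rotation Invariance.** Lower bounds for rotation-invariant learners appear in [6, 7], and Theorem 3(a) is a bound of this kind for our prompts. Unsupervised representation learning is known to save labels [20]. For ICL on Gaussian mixtures, Li et al. [8] show that deep linear attention exploits the covariance of unlabeled tokens, and Liu and Yang [9] show that softmax attention can emulate expectation-maximization. In our setting the covariance is uninformative, and the unlabeled words are independent of the task.

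**Theory of Softmax Attention.** Attention is the gradient of a log-partition function [11], and normalized attention layers define dynamics on a sphere [12]. Recent work relates attention to covariance estimation and PCA [13, 14]. Gradient flow has been analyzed for looped linear attention [15], and symmetry has been used to simplify transformers' layerwise dynamics [10]. To our knowledge, no earlier training result gives logarithmically many demonstrations on unseen dictionaries in a setting where learning from the demonstrations alone needs linearly many.

**Independent Component Analysis.** The forward computation below is a form of independent component analysis (ICA). The role of non-Gaussianity [16], the cubic fixed-point iteration [17], the use of cumulant generating functions [18] and gradient iterations for hidden bases [19] all come from that literature. Hopfield networks can likewise retrieve latent features of their stored patterns [24]. Bu et al. [1] remark that ICA suits their data. What we add is that attention performs this computation in context, and that training finds it.

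## 3 Problem Setup

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The differential of a map $T$ is $dT$. For a unit vector $u$, let $P_u=I-uu^\top$. Scalar functions and powers act on vectors coordinatewise. Throughout, $\beta=K^{-1/2}$.

### 3.1 Data Distribution

**Definition 1 (Polysemous words).** Fix a symmetric sub-Gaussian law $\nu$ on $\mathbb R$ with variance one. A *dictionary* is an orthogonal matrix $M=[m_1,\dots,m_K]\in\mathbb R^{K\times K}$. A *word* is $x=M\zeta$ with $\zeta\sim\nu^{\otimes K}$. A *background word* is a word conditioned on $\|x\|\le2\sqrt K$.

The conditioning discards an $e^{-\Omega(K)}$ fraction of words.

**Definition 2 (Concept-specific prompts).** Fix a sub-Gaussian random variable $S$ with $\mu=\mathbb ES>0$. Draw the co-concept $m$ uniformly from $\{\pm m_1,\dots,\pm m_K\}$. If $m=\pm m_k$, a *labeled word* is a pair $(x,y)$ with
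$$
y\sim\mathrm{Unif}\{\pm1\},\qquad x=yS\,m+\sum_{j\ne k}\zeta_jm_j,
$$
where $y$, $S$ and the $\zeta_j\sim\nu$ are independent and drawn afresh for each word. A prompt from $\mathcal D_M$ contains $N$ background words $\tilde x_i$, $L\ge1$ demonstrations $(x_l,y_l)$, and a query $x$ whose label $y$ is hidden. These are independent given $m$.

An oracle that is told $m$ and predicts $\operatorname{sign}\langle m,x\rangle$ has error $\mathbb P(S\le0)$.

**Example (Sparse coding).** Let $z\in\{0,\pm1\}$ be symmetric with $\mathbb P(z\ne0)=p\in(0,1]$, and let $\xi\sim\mathcal N(0,1)$. Take
$$
\zeta_j\sim\frac{z+\sigma\xi}{\sqrt{p+\sigma^2}},\qquad S\sim\frac{1+\sigma\xi}{\sqrt{p+\sigma^2}}.
$$
Each concept is absent, or present with one of two opposite meanings, and Gaussian noise is added. This is the label-carrying part of the word model of [1], with a constant activity level $p$. Here the oracle above is Bayes optimal given the task.

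### 3.2 Transformer Model

The demonstrations are pooled into a task vector, in the spirit of [21, 2]:
$$
w_0=\frac{\sum_ly_lx_l}{\|\sum_ly_lx_l\|}.
$$
If the sum vanishes, $w_0$ is a uniformly random unit vector. The task vector then attends to the background through $D$ residual layers:
$$
w_t=\mathrm{LN}\Big(w_{t-1}+\sum_{i=1}^NW_V^t\tilde x_i\ \mathrm{softmax}_i\Big(\frac{\langle W_K^t\tilde x_i,\,W_Q^tw_{t-1}\rangle}{\sqrt K}\Big)\Big).\tag{1}
$$
The output is $f=\gamma\langle w_D,x\rangle$ for a fixed constant $\gamma>0$. The weights are the $K\times K$ matrices $\Psi=(W_Q^t,W_K^t,W_V^t)_{t\le D}$.

The normalization is $\mathrm{LN}(h)=h/\|h\|$, smoothed at the origin. Precisely, $\mathrm{LN}(h)=h/\mathsf n(\|h\|)$ for a smooth positive function $\mathsf n$ that is constant near $0$, satisfies $\mathsf n(r)\ge r$, and equals $r$ for $r\ge e^{-K}$.

**Training Setting.** Fix one training dictionary $M$. A prompt with co-concept $m=\pm m_k$ is *unambiguous* if
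$$
\langle w_0,m\rangle\ge2|\langle w_0,m_j\rangle|\quad\text{for all }j\ne k.
$$
This fails with probability at most $2Ke^{-cL}$ (Lemma 2). With $\ell(z)=\log(1+e^{-z})$, we run gradient flow on all the matrices, without constraints or weight tying:
$$
R(\Psi)=\mathbb E_{\mathcal D_M}[\ell(yf)\mid\text{unambiguous}],\qquad \frac{d\Psi}{ds}=-\nabla R(\Psi).\tag{2}
$$

**Initialization Setting.** We take $W_Q^t=W_K^t=I$ and $W_V^t=0$.

**Testing Setting.** For a dictionary $M^*$, let $\mathrm{err}_{M^*}(\Psi)=\mathbb P_{\mathcal D_{M^*}}(yf\le0)$. Test prompts are not filtered.

## 4 Theoretical Results

**Condition 1.** The law $\nu$ is not Gaussian. The accuracy is $\varepsilon=K^{-\alpha}$ for a fixed $\alpha>0$, and $\gamma$ is at most a small constant $\gamma_0(\nu,S)$. For a sufficiently large constant $C_0=C_0(\nu,S,\alpha,\gamma)$,
$$
K\ge C_0,\qquad L\ge C_0\log K,\qquad N\ge K^{C_0},\qquad D\ge K^{C_0}.
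$$

**Theorem 1 (Generalization to every dictionary).** Under Condition 1, the flow (2) exists for all time. For every $s\ge1$,
$$
R(\Psi(s))\le\inf_\Psi R(\Psi)+\varepsilon,\qquad \sup_{M^*}\ \mathrm{err}_{M^*}(\Psi(s))\le\mathbb P(S\le\varepsilon)+\varepsilon.
$$

In the sparse-coding example, the error is thus within $O(\varepsilon)$ of the Bayes error of a learner that is told the task. Training also chooses the sign of the attention. In its first phase, the value matrices are positive multiples of $I$ when $p<1/3$ and negative multiples when $p>1/3$.

The generalization guarantee can also be reached without exact gradients or filtered prompts.

**Proposition 1 (Finitely many training prompts).** Assume Condition 1 and $L\le K$. From the same initialization, take one gradient step on the average cross-entropy loss of at least $K^{C_0}$ independent, unfiltered prompts from $\mathcal D_M$. Use step size $K^{-C'}$ for a suitable constant $C'(\nu,S,\alpha,\gamma)$. With probability at least $1-\varepsilon$, the resulting weights satisfy $\sup_{M^*}\mathrm{err}_{M^*}\le\mathbb P(S\le\varepsilon)+\varepsilon$.

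With explicitly chosen weights, far fewer layers suffice. The next network does not depend on $\nu$, $S$ or $L$.

**Theorem 2 (Bayes optimality at depth $O(\log\log K)$).** Let $W_Q^t=W_K^t=I$ and $W_V^t=-\sqrt K\,I$. Let $D$ be the least even integer with $3^D\ge\log^3K$. Suppose $\nu$ is not Gaussian, $K\ge C_0$ and $N\ge K^{C_0}$, where $C_0=C_0(\nu,S)$ is large. The following hold for every dictionary $M^*$.

- (a) If $L\ge C_0\log K$, the error is at most $\mathbb P(S\le K^{-1/4})+K^{-1/4}$.
- (b) For sparse coding with $\sigma=0$ and every $L\ge1$, the error exceeds that of the Bayes classifier that knows $M^*$ by at most $K^{-1/2}$.
- (c) Let $\nu=\mathrm{Unif}\{\pm1\}$. Suppose the demonstrations and query are instead words labeled by the majority vote of $j$ distinct signed concepts, with $j$ odd. If $L\ge C_0j^3\log^7K$, the error is at most $K^{-1/2}$.

In the lower bounds, a *predictor* is any possibly randomized function of the prompt. It may have been pretrained on independent data.

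**Theorem 3 (Lower bounds).**

- (a) Suppose $\nu$ is the convolution of some law with a nondegenerate Gaussian. For a Haar-random dictionary, every predictor has expected error at least $\frac12-C\sqrt{(L+N)/K}$, where $C=C(\nu,S)$. If $\nu$ is Gaussian, the bound $\frac12-C\sqrt{L/K}$ holds for every $N$.
- (b) Suppose $\chi=\chi^2(\mathrm{law}(S)\,\|\,\nu)$ is finite. Even a predictor that knows the dictionary has error at least $\frac12-\frac12\sqrt{(1+\chi)^{L+1}/K}$.

For sparse coding, $1+\chi\le2/p$, so the order $\log K$ in Theorem 1 is optimal. When $\sigma=0$, the dictionary-aware Bayes error is at most $2K(p/2)^L$ (Appendix E). The network of Theorem 2 therefore passes from chance to vanishing error at the information-theoretic threshold
$$
L=\frac{\log K}{\log(2/p)}+O(1).
$$

**Remark (Softmax versus linear attention).** Consider an attention-only network whose linear attention averages over the background, with any depth and number of heads. By induction over layers, each background token stays an affine function of its word. The output therefore uses only the first two moments of the background.

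As $N\to\infty$, these moments tend to $0$ and a multiple of $I$, whatever the dictionary. Theorem 3(a) with $N=0$ then applies to the limiting predictor. On noisy sparse-coding prompts it needs $\Omega(K)$ demonstrations, while trained softmax attention needs $O(\log K)$.

## 5 Proof Idea

### 5.1 Attention as an Autoencoder

Let $\lambda(t)=\log\mathbb E_{\zeta\sim\nu}e^{t\zeta}$. By independence of the concepts, attention over infinitely many words returns
$$
\frac{\mathbb E[xe^{\langle\theta,x\rangle}]}{\mathbb E[e^{\langle\theta,x\rangle}]}=\nabla_\theta\sum_k\lambda(\langle m_k,\theta\rangle)=M\,\lambda'(M^\top\theta).\tag{3}
$$
This is a tied autoencoder with one neuron per concept. For $\pm1$ concepts it is $M\tanh(M^\top\theta)$. Its weights are the test dictionary, supplied by the context.

The function $\lambda$ is even and analytic near $0$. If $\nu$ is not Gaussian, then
$$
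\lambda'(t)=t+\kappa t^{q+1}+O(t^{q+3})\quad\text{for some even }q\ge2\text{ and }\kappa\ne0.\tag{4}
$$
Normalization removes the linear term. The next term acts separately on each concept coordinate. For sparse coding, the fourth cumulant has the sign of $1-3p$, which explains the sign change at $p=1/3$.

### 5.2 Sharpening the Task Vector

With $L=O(\log K)$, the overlap of $w_0$ with the co-concept is only of order $\sqrt{L/K}$. It is still at least twice the overlap with any other concept. Each layer whose value matrix has the sign of $\kappa$ favors the largest concept coordinate, until the task vector is close to $m$ (Appendix C).

### 5.3 Convergence of Training

The training loss is invariant under signed permutations of the concepts. All weights therefore remain multiples of $I$, which strengthens the diagonal decomposition used in [1].

The main difficulty is to control gradients through polynomially many layers, where Grönwall's inequality gives only an exponential bound. We show that the layers expand perturbations by at most a fixed power of the growth of the overlap. That growth is at most $\sqrt K$, so all Jacobians are polynomially bounded.

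It follows that every layer receives nearly the same descent signal. The loss becomes nearly minimal before any weight has moved far, and it cannot increase afterwards (Appendix D).

## 6 Conclusion

In this model, independent concepts arranged linearly make ICL efficient even when every concept is new. Training teaches the network to use the geometry, and the context supplies the dictionary. Natural next steps are concepts in superposition, for which identity (3) still holds, and the smallest sufficient number of background words.

## A Limitations

Dictionaries are orthonormal, and concepts are independent and identically distributed. We omit the component that [1] lets the two meanings of a concept share. Only the task vector is updated by attention, and there is no MLP.

Theorem 1 concerns population gradient flow on unambiguous prompts, and its polynomial exponents are large. The weights in Theorem 2 are constructed, and we do not prove that training finds them. The separation from linear attention concerns attention-only networks in the limit $N\to\infty$. No experiments are reported, and no proof uses a result of [1].

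## B Preliminary Lemmas

The constants $c,C,C_1,C_2$ and those in $O(\cdot)$ depend only on $\nu,S,\alpha,\gamma$. We take $K$ large throughout.

We use *concept coordinates*: the basis formed by $m$, followed by the other $K-1$ dictionary vectors. Let $u_t$ be the coordinate vector of $w_t$. The signed query $yx$ has coordinates $X=(S,\zeta_2,\dots,\zeta_K)$, independent of the $u_t$. For every vector $\psi$, we have $\mathbb E\langle\psi,X\rangle^2\le C\|\psi\|^2$. Define
$$
\Phi(u)=\mathbb E\,\ell(\gamma\langle u,X\rangle),\qquad \mathcal C=\{u:\|u\|=1,\ |u_k|\le u_1/2\text{ for }k\ge2\}.
$$
Subscripts $0,t,i,D$ on $u$ index layers, while $1$ and $k$ index coordinates. A prompt is unambiguous exactly when $u_0\in\mathcal C$, so $R=\mathbb E[\Phi(u_D)\mid u_0\in\mathcal C]$. In these coordinates, put
$$
\hat A(\theta)=\frac{\sum_i\tilde x_ie^{\langle\theta,\tilde x_i\rangle}}{\sum_ie^{\langle\theta,\tilde x_i\rangle}}.
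$$
Call $\Psi$ *scalar* if all its matrices are multiples of $I$.

**Lemma 1 (Symmetry).** For scalar $\Psi$, the law of $u_D$ does not depend on the dictionary or the co-concept. The flow (2) exists for all time, stays scalar, and satisfies $\|\Psi(s)-\Psi(0)\|_F^2\le Cs$.

*Proof.* Scalar matrices are the same in every orthonormal basis, which gives the first claim.

The function $\Phi$ and the layers are smooth, and $w_0$ and the background are bounded. So $R$ is smooth. By Cauchy–Schwarz,
$$
\|\Psi(s)-\Psi(0)\|_F^2\le s\int_0^s\|\nabla R\|_F^2\le sR(\Psi(0))\le Cs.
$$
In particular the flow cannot blow up.

Let $U$ be a signed permutation of the training dictionary. Applying $U$ to all words preserves the training law, so $R(U\Psi U^\top)=R(\Psi)$. The initialization is fixed by this conjugation. By uniqueness of the flow, so is $\Psi(s)$. A matrix that commutes with all signed permutations is a multiple of $I$. ∎

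**Lemma 2 (Concentration).**

- (i) $\mathbb P(u_0\notin\mathcal C)\le2Ke^{-cL}$.
- (ii) For each $B>0$ there is $B'$ such that, if $N\ge K^{B'}$, then with probability at least $1-e^{-\sqrt N}$,
$$
\sup_{\|\theta\|\le2\beta}\Big(\|\hat A(\theta)-\lambda'(\theta)\|+\|d\hat A(\theta)-\operatorname{diag}\lambda''(\theta)\|\Big)\le K^{-B}.
$$

*Proof.* (i) By sub-Gaussian concentration, with probability at least $1-2Ke^{-cL}$, every coordinate of $L^{-1}\sum_ly_lx_l$ is within $\mu/3$ of its mean. The mean vector is $\mu e_1$, so then $u_0\in\mathcal C$.

(ii) Let $\varphi(\theta,x)$ be any of $e^{\langle\theta,x\rangle}$, $x_je^{\langle\theta,x\rangle}$ and $x_jx_ke^{\langle\theta,x\rangle}$. For an unconditioned word, $\mathbb E\varphi^2\le C$, and Bernstein's inequality gives $\mathbb P(\|x\|>2\sqrt K)\le e^{-cK}$. So the conditioning changes $\mathbb E\varphi$ by $e^{-\Omega(K)}$.

For a background word, $|\langle\theta,x\rangle|\le4$. Hence $|\varphi|\le CK$, and $\varphi$ is $CK^{3/2}$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a $K^{-B-4}$-net of the ball, which has $e^{O_B(K\log K)}$ points. With probability at least $1-e^{-\sqrt N}$, all the empirical averages are then uniformly within $K^{-B-2}$ of their unconditioned means.

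The entries of $\hat A$ and $d\hat A$ are fixed rational functions of these averages, with denominators bounded below. By (3), the same functions of the means give $\lambda'(\theta)$ and $\operatorname{diag}\lambda''(\theta)$. Passing from entries to norms costs a factor of at most $K$. ∎

## C Dynamics Across Layers

With $q,\kappa$ from (4), set
$$
\varsigma=\operatorname{sign}\kappa,\quad a=|\kappa|\beta^{q+1},\quad\delta=\varepsilon^4,\quad\tau_*=\frac5{a\beta^{q+1}\delta^2},\quad\eta=K^{-B}.
$$
The constant $B$ is chosen large after $c,C,C_1,C_2$, and $C_0$ is chosen after $B$.

Define $g$ by $\lambda'(\beta t)=\beta t+\kappa\beta^{q+1}t\,g(t)$. Then $g(t)=t^qH(\beta^2t^2)$, where $H$ is analytic near $0$ and $H(0)=1$. So for $|t|\le1$,
$$
0.9\,t^q\le g(t)\le1.1\,t^q,\qquad|(tg(t))'|\le Ct^q,\qquad|(tg(t))''|\le C.
$$
Put
$$
G(u)_k=u_kg(u_k),\qquad\bar g(u)=\langle u,G(u)\rangle,\qquad F(u)=G(u)-\bar g(u)\,u.
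$$
On the unit ball, $F$ and its first two differentials are $O(1)$. On the unit sphere, $F$ is tangent and
$$
P_u\,\varsigma\lambda'(\beta u)=aF(u).\tag{5}
$$

For $u\in\mathcal C$, write $\rho=u_1$ and $b=(1-\rho^2)^{1/2}$. Then $\rho\ge\beta$ and $\|u-e_1\|\le\sqrt2\,b$. For $k\ge2$ we have $g(\rho)-g(u_k)\ge\rho^q/2$. Both $g(u_k)$ and $\bar g(u)$ lie in $[0,1.1\rho^q]$. Hence
$$
F_1(u)=\rho\sum_{k\ge2}u_k^2\big(g(\rho)-g(u_k)\big)\ge\tfrac12\rho^{q+1}b^2,\qquad|F_k(u)|\le1.1\rho^q|u_k|.\tag{6}
$$

Call a smooth map $A$ *accurate* if, on the unit sphere, both $A(u)-\varsigma\lambda'(\beta u)$ and its differential have norm at most $\eta$.

**Lemma 3 (One layer).** Let $A$ be accurate, let $0\le v\le\eta$, and put $T(u)=\mathrm{LN}(u+vA(u))$. On the unit sphere,
$$
T(u)=u+v\big(aF(u)+E(u)\big),\qquad\partial_vT(u)=aF(T(u))+O(\eta),
$$
where $E$ and its differential along the sphere are $O(\eta)$. Moreover,
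$$
dT(u)F(u)=F(T(u))+O(v\eta).\tag{7}
$$

*Proof.* Both $A$ and $dA$ are $O(1)$. On $\|h\|\ge1/2$, the first three differentials of $h/\|h\|$ are bounded independently of $K$. Taylor's formula in $v$ therefore gives
$$
T(u)=u+vP_uA(u)+v^2E_0(u,v),
$$
where $E_0$ and its differential in $u$ are $O(1)$. Likewise $\partial_vT=P_uA+O(v)$. Accuracy, (5) and $\|T(u)-u\|=O(v)$ give the first two claims. Both sides of (7) equal $F(u)+va\,dF(u)F(u)+O(v\eta)$. ∎

**Lemma 4 (Many layers).** Let $u_0\in\mathcal C$ and $u_t=T_t(u_{t-1})$, where $T_t$ is as in Lemma 3 with parameters $A_t,v_t$. Put $\tau=\sum_tv_t$.

- (i) Every $u_t$ lies in $\mathcal C$.
- (ii) If $\tau\ge\tau_*$, then $\|u_D-e_1\|\le2\delta$.
- (iii) If $\tau\le\tau_*$, then $\partial u_D/\partial v_t=aF(u_D)+O(K^{C_1}\tau_*\eta)$ for every $t$.

*Proof.* Consider one step $u'=T(u)$ from $u\in\mathcal C$. By Lemma 3,
$$
u'_k=u_k\big(1+va(g(u_k)-\bar g)\big)+O(v\eta),
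$$
and the multiplier is positive.

(i) For $k\ge2$, bounding $|u_k|$ by $\rho/2$ gives
$$
u_1'/2-|u'_k|\ge v\big(a\rho^{q+1}/4-C\eta\big)\ge0.
$$

(ii) By (6),
$$
\rho'-\rho\ge v\big(a\rho^{q+1}b^2/2-C\eta\big).\tag{8}
$$
When $b\ge\delta$, this is at least $va\beta^{q+1}\delta^2/4$. If $b\ge\delta$ held before every layer, $\rho$ would increase by at least $5/4$, which is impossible. So at some layer $b<\delta$, and there $\rho\ge1-\delta^2$.

Afterwards, $\rho$ can decrease only from a state with $b<\delta$, and then by at most $C\eta^2\le\delta^2$. The final value of $\rho$ is thus at least $1-2\delta^2$. Since $\|u-e_1\|^2=2(1-\rho)$, claim (ii) follows.

(iii) Let $\psi$ be a unit tangent vector at $u\in\mathcal C$. Then $\psi_1^2=\langle\psi,P_ue_1\rangle^2\le b^2$. For $k\ge2$, we have $|u_k|\le\min(\rho,b)\le\sqrt2\rho b$. Since $q\ge2$,
$$
\langle\psi,dF(u)\psi\rangle=\langle\psi,dG(u)\psi\rangle-\bar g(u)\le C\sum_ku_k^q\psi_k^2\le C\rho^qb^2.
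$$
Lemma 3 then gives $\|dT(u)\psi\|^2\le1+Cv(a\rho^qb^2+\eta)$. On the other hand, (8) gives
$$
\log(\rho'/\rho)\ge va\rho^qb^2/2-Cv\eta/\beta.
$$
Combining the two, on the tangent space,
$$
\log\|dT(u)\|\le C\log(\rho'/\rho)+O(v\eta/\beta).
$$
Let $J_t$ be the differential of $T_D\circ\dots\circ T_{t+1}$ at $u_t$, restricted to the tangent space, with $J_D$ the identity. The last bound telescopes. Since $\beta\le\rho\le1$,
$$
\log\|J_t\|\le C\log(1/\beta)+O(\tau_*\eta/\beta)\le C_1\log K.
$$

By Lemma 3, $\partial u_D/\partial v_t=aJ_tF(u_t)+O(K^{C_1}\eta)$. Finally,
$$
J_tF(u_t)-F(u_D)=\sum_{i=t+1}^DJ_i\big[dT_i(u_{i-1})F(u_{i-1})-F(u_i)\big].
$$
Each bracket is tangent at $u_i$ and is $O(v_i\eta)$ by (7). Summing proves (iii). ∎

## D Convergence of Training

**Lemma 5 (The loss).** If $\gamma_0$ is small enough, the following hold.

- (i) For $\|u\|\le1$, $\ c\|u-e_1\|^2\le\Phi(u)-\Phi(e_1)\le C\|u-e_1\|$.
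- (ii) For $u\in\mathcal C$, $\ \langle\nabla\Phi(u),F(u)\rangle\le-c\beta^{q+1}b^2$.

*Proof.* In this proof, the constants in the error terms do not depend on $\gamma\le1$. Put $W=\langle u,X\rangle$. Since $\ell'(0)=-1/2$ and $|\ell''|\le1/4$, on the unit ball
$$
\partial_1\Phi(u)=\gamma\,\mathbb E[S\ell'(\gamma W)]\le-\gamma\mu/2+C\gamma^2\le-\gamma\mu/4.\tag{9}
$$

(i) The upper bound follows from $\|\nabla\Phi\|\le C$. Jensen's inequality and (9) give
$$
\Phi(u)\ge\Phi(u_1e_1)\ge\Phi(e_1)+\gamma\mu(1-u_1)/4.
$$
Also $\|u-e_1\|^2\le2(1-u_1)$, which gives the lower bound.

(ii) For $k\ge2$, expand $\ell'$ around $\gamma(W-u_k\zeta_k)$, which is independent of $\zeta_k$. As $\ell'''$ is bounded,
$$
\partial_k\Phi(u)=\gamma^2u_k\,\mathbb E\ell''(\gamma W)+O(\gamma^3u_k^2).
$$
The leading terms contribute a nonpositive amount to $\langle\nabla\Phi,F\rangle$, because $\ell''\ge0$ and $\sum_{k\ge2}u_kF_k=-\rho F_1\le0$. By (6) and (9),
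$$
\langle\nabla\Phi,F\rangle\le\big(-\gamma\mu/8+C\gamma^3\big)\rho^{q+1}b^2.
$$
Since $\rho\ge\beta$, this proves (ii). ∎

**Proof of Theorem 1.** By Lemma 1, we may write $W_V^t=\varsigma v_tI$, $W_Q^t=\omega_tI$ and $W_K^t=\omega_t'I$. Then
$$
\frac{dv_t}{ds}=-\frac1K\frac{\partial R}{\partial v_t}.
$$
Layer $t$ is the map $u\mapsto\mathrm{LN}(u+v_tA_t(u))$, with $A_t(u)=\varsigma\hat A(\omega_t\omega_t'\beta u)$.

Let $\mathcal E$ be the event of Lemma 2(ii) with tolerance $\eta^2$. It is independent of $u_0$. Expectations in this proof are conditional on $u_0\in\mathcal C$. Put $\Delta(s)=R(\Psi(s))-\Phi(e_1)$, and let $b_D$ be the value of $b$ at $u_D$.

*Step 1: early times.* For $s\le\eta^4$, Lemma 1 shows that $v_t$, $\omega_t-1$ and $\omega'_t-1$ are $O(\eta^2)$. So $|v_t|\le\eta$, and on $\mathcal E$ every $A_t$ is accurate. Call such a time *regular* if all $v_t\ge0$ and $\tau\le\tau_*$.

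At a regular time, Lemma 5(i) gives
$$
\Delta\le C\,\mathbb E[\|u_D-e_1\|1_{\mathcal E}]+Ce^{-\sqrt N}.
$$
By Lemma 4(i)–(ii) and Cauchy–Schwarz, there is a constant $C_2$ such that
$$
\tau=\tau_*\ \Rightarrow\ \Delta\le C_2\delta,\qquad\quad\Delta>C_2\delta\ \Rightarrow\ \mathbb E[b_D^21_{\mathcal E}]\ge\delta^2.\tag{10}
$$

*Step 2: every value weight grows.* Consider a regular time with $\Delta>C_2\delta$. Even outside $\mathcal E$, bounded background words give $\|A_t\|+\|dA_t\|\le C\sqrt K$. Hence
$$
\|\partial u_D/\partial v_t\|\le C\sqrt K\,e^{C\sqrt K\tau_*}.
$$
Since $\mathbb P(\mathcal E^c)\le e^{-\sqrt N}$ and $C_0$ is large, the event $\mathcal E^c$ contributes at most $\eta$ to $|\partial R/\partial v_t|$. On $\mathcal E$, apply Lemma 4(iii), Lemma 5(ii) and (10):
$$
-\frac{\partial R}{\partial v_t}\ge ca\beta^{q+1}\delta^2-O(K^{C_1}\tau_*\eta).
$$
For $B$ large, it follows that $dv_t/ds\ge r$ for every $t$, where $r=ca\beta^{q+1}\delta^2/(2K)$.

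*Step 3: the loss becomes small.* Put $s_*=\tau_*/(rD)$. As $D\ge K^{C_0}$, we have $s_*\le\eta^4$. Suppose that $\Delta>C_2\delta$ throughout $[0,s_*]$.

Time $0$ is regular. By Step 2 and continuity, all $v_t$ increase and times remain regular until $\tau$ reaches $\tau_*$. Meanwhile $d\tau/ds\ge rD$, so this happens by time $s_*$. That contradicts (10).

The loss is nonincreasing along the flow, so $\Delta(s)\le C_2\delta$ for all $s\ge s_*$, and in particular for $s\ge1$. Lemma 5(i) gives $R\ge\Phi(e_1)$ for all weights. This proves the first claim.

*Step 4: test error.* For $s\ge1$, Lemma 5(i) gives $\mathbb E\|u_D-e_1\|^2\le C\delta$. By Lemma 1 this holds for every dictionary. Since $yf=\gamma(S+\langle u_D-e_1,X\rangle)$, Chebyshev's inequality and Lemma 2(i) give
$$
\mathrm{err}_{M^*}\le\mathbb P(S\le\varepsilon)+C\delta/\varepsilon^2+2Ke^{-cL}\le\mathbb P(S\le\varepsilon)+\varepsilon.\qquad∎
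$$

**Proof of Proposition 1.** We analyze a single step, as is common in feature learning [22]. At initialization all $w_t$ equal $w_0$, and the query and key gradients vanish. For a given prompt, all value matrices have the same gradient $\Gamma$. In concept coordinates,
$$
\Gamma=\gamma\ell'(yf)\,(P_{u_0}X)\,\hat A(\beta u_0)^\top,
$$
so $\mathbb E\|\Gamma\|_F^2\le CK^2$. By the symmetry argument of Lemma 1, the mean gradient is $-\varsigma\vartheta I$ for some scalar $\vartheta$. Taking traces,
$$
K\vartheta=-\mathbb E\big\langle\nabla\Phi(u_0),\,P_{u_0}\varsigma\hat A(\beta u_0)\big\rangle.\tag{11}
$$

Let $h=L^{-1}\sum_ly_lx_l$. With probability $1-O(1/K)$, we have $|h_1|\le2\mu$ and, by Chebyshev's inequality, $\sum_{k\ge2}h_k^2\ge(K-1)/(2L)\ge1/4$. On this event $u_0$ has $b^2\ge c$.

On $\mathcal E\cap\{u_0\in\mathcal C\}$, apply (5) and Lemma 5(ii) to (11). Elsewhere the integrand is $O(\sqrt K)$, and Lemma 2 makes this contribution negligible. We obtain $ca\beta^{q+1}/K\le\vartheta\le C$.

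By Chebyshev's inequality, with probability at least $1-\varepsilon$, the batch gradient is within $\vartheta\eta^2/K$ of its mean. Take step size $\eta^2$. Then
$$
W_V^t=\varsigma v(I+E'),\qquad v=\eta^2\vartheta\le\eta,\qquad\|E'\|\le\eta^2/K.
$$
The bound on $E'$ holds in every orthonormal basis. So for any test dictionary, the map $\varsigma(I+E')\hat A(\beta u)$ is accurate on $\mathcal E$. Also $\tau=Dv\ge\tau_*$. Lemma 4(ii) gives $\|u_D-e_1\|\le2\delta$ on $\mathcal E\cap\{u_0\in\mathcal C\}$, and the error bound follows as in Step 4. ∎

## E Bayes Optimality at Small Depth

**Proof of Theorem 2.** Work in the basis $M^*$, and put $r_t=u_t/\|u_t\|_\infty$. The prediction has the sign of $\langle r_D,x\rangle$. Assume the event of Lemma 2(ii) with $B=q+2$.

Let $u$ be a unit vector, $\rho=\|u\|_\infty\ge\beta$ and $r=u/\rho$. By (4), the vector entering LN is
$$
u-\sqrt K\hat A(\beta u)=-\kappa\beta^q\rho^{q+1}\big(r^{q+1}+O(1/K)\big),
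$$
with the error in the sup norm. Its length exceeds $e^{-K}$, so LN returns a unit vector. Therefore $r_t=-\varsigma r_{t-1}^{q+1}+O(1/K)$ in the sup norm.

Put $P=(q+1)^D$, so that $\log^3K\le P\le(\log K)^{O(1)}$. The map $t\mapsto t^{q+1}$ is odd and $(q+1)$-Lipschitz on $[-1,1]$, and $D$ is even. By induction,
$$
\|r_D-r_0^P\|\le\sqrt K\cdot O(P/K)=K^{-1/2+o(1)}.\tag{12}
$$

(a) Pass to concept coordinates. By Lemma 2(i), $u_0\in\mathcal C$ with probability at least $1-1/K$. Then $\|r_0^P-e_1\|\le\sqrt K2^{-P}$. By (12) and Chebyshev's inequality, $|\langle r_D-e_1,X\rangle|\ge K^{-1/4}$ has probability at most $K^{-1/2+o(1)}$. This proves (a).

(b) Let $z_l,z\in\{0,\pm1\}^K$ be the unscaled coefficient vectors of the demonstrations and the query. The vector $L^{-1}\sum_ly_lz_l$ has sup norm one, so it equals $r_0$. Let $V=\{k:|r_{0,k}|=1\}$, and let $r_*$ be $r_0$ with the entries outside $V$ set to zero.

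The tasks consistent with the demonstrations are $r_{0,k}m_k$ for $k\in V$, and they have equal likelihood. Given the query too, the posterior weight of label $y$ is proportional to $|\{k\in V:r_{0,k}z_k=y\}|$. So the Bayes rule is $\operatorname{sign}\langle r_*,z\rangle$, and the labels are equally likely when this integer is zero. In particular, the Bayes error is at most $\mathbb P(|V|>1)\le2K(p/2)^L$.

If $L\le C_0\log K$, the entries of $r_0^P$ outside $V$ have size at most $(1-1/L)^P\le e^{-\log^2K/C_0}$. For larger $L$, use Lemma 2(i) as in (a). In both cases, $\|r_D-r_*\|\le K^{-1/2+o(1)}$ outside an event of probability $2/K$.

The network can disagree with a nonzero Bayes score only if $|\langle r_D-r_*,z\rangle|\ge1$. Given the task, the background and the demonstrations, the coordinates of $z$ are independent, symmetric and bounded by one. By Chebyshev's inequality, disagreement has probability at most $K^{-1+o(1)}$.

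(c) Here $q=2$ and $P\le9\log^3K$. Change signs in the dictionary so that $y=\operatorname{sign}\sum_{k\in J}\zeta_k$ with $|J|=j$. Then $\mathbb E[y\zeta_k]=\mu_j1_{k\in J}$, where $\mu_j\ge c/\sqrt j$ is the probability that $j-1$ random signs sum to zero.

By Hoeffding's inequality, with probability at least $1-1/K$, all the empirical means are within
$$
C\sqrt{\log K/L}\le\mu_j/(8jP)
$$
of these values. Then $r_{0,k}^P\in[1-1/(4j),1]$ for $k\in J$, and $|r_{0,k}|\le1/2$ otherwise. So for every query, $y\sum_{k\in J}r_{0,k}^P\zeta_k\ge3/4$. By (12), the rest of $r_D$ has norm $K^{-1/2+o(1)}$, and Chebyshev's inequality finishes the proof. ∎

## F Lower Bounds

For a uniform label, the least possible error is $(1-\mathrm{TV})/2$. Here TV is the total variation distance between the laws of the observation under the two labels.

**Proof of Theorem 3(a).** Put $n=L+N$. We may assume $n\le cK$ for a small $c$, since otherwise the bound is trivial for large $C$. Removing the conditioning on the background changes probabilities by $e^{-\Omega(K)}$. By Haar invariance we may take $m=m_1$.

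Let $Z=[Z_1,Z_2]$ be the $n\times K$ matrix whose rows are the coefficient vectors of the $y_lx_l$ and the $\tilde x_i$, with first column $Z_1$. The labels $y_l$ are independent of $Z$ and of the query. We have $\mathbb E\|Z_1\|^2\le Cn$, and $Z_2$ has i.i.d. entries with law $\nu$.

We use the following bound [23, Theorem 4.6.1]. An $n'\times n$ matrix with independent, centered, isotropic sub-Gaussian rows has least singular value at least $\sqrt{n'}-C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$. Here $C$ depends only on the sub-Gaussian norm of the rows.

Applied to $Z_2^\top$, this gives least singular value at least $\sqrt K/2$ with probability $1-e^{-\Omega(K)}$. On that event, define
$$
h=Z_2^\top(Z_2Z_2^\top)^{-1}Z_1,\qquad\text{so that}\qquad Z_2h=Z_1,\quad\|h\|\le2\|Z_1\|/\sqrt K.
$$

By the assumption on $\nu$, the query's coefficients can be written as $\zeta=(yS,\,z+\sigma\xi)$. Here $\sigma>0$, and $\xi\sim\mathcal N(0,I_{K-1})$ is independent of $z$. As the dictionary is Haar distributed, the law of the observed vectors given their coefficients depends only on their Gram matrix. So it suffices to consider a predictor that is given $Z$, $S$, $z$, $Z\zeta$ and $\|\zeta\|^2$.

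Let $\Pi$ project onto the row space of $Z_2$. Put
$$
U=ySh+\Pi(z+\sigma\xi),\qquad Y=\|(I-\Pi)(z+\sigma\xi)\|^2.
$$
These are independent given $(Z,S,z,y)$. We have $Z\zeta=Z_2U$ and $\|\zeta\|^2=S^2+\|U-ySh\|^2+Y$. Given $(Z,S,z)$, the observation is therefore a function of
$$
\big(U,\ Y-2yS\langle U,h\rangle\big).
$$

Changing $y$ shifts the Gaussian vector $U$ by $2Sh$, which costs at most $|S|\|h\|/\sigma$ in total variation. Given $U$, it shifts the second component by $4S\langle U,h\rangle$.

Choose two orthonormal directions in the range of $I-\Pi$ that are orthogonal to $z$. They show that $Y$ is an exponential variable of mean $2\sigma^2$ plus an independent variable. So shifting $Y$ by $t$ costs at most $|t|/(2\sigma^2)$. Averaging over $z$ and $\xi$ gives $\mathbb E|\langle U,h\rangle|\le|S|\|h\|^2+\|h\|$.

The expected total variation is thus at most
$$
C\,\mathbb E\big[\|Z_1\|/\sqrt K+\|Z_1\|^2/K\big]+e^{-\Omega(K)}\le C\sqrt{n/K}.
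$$
If $\nu$ is Gaussian, the background is independent of the dictionary and of the rest of the prompt. The bound for $N=0$ then applies. ∎

**Proof of Theorem 3(b).** Given the dictionary, the background and the labels $y_l$ are independent of the $y_lx_l$, the query and its label. Let $\mathcal P_y$ be the law of the coefficient matrix of the $y_lx_l$ and the query, given the query's label $y$. Let $\mathcal Q=\nu^{\otimes(L+1)K}$.

The density $d\mathcal P_y/d\mathcal Q$ is an average of $K$ densities. The $k$-th corresponds to the co-concept $\pm m_k$ and depends only on column $k$. Under $\mathcal Q$ these densities are independent, with mean one and second moment at most $(1+\chi)^{L+1}$. Hence
$$
\chi^2(\mathcal P_y\|\mathcal Q)\le(1+\chi)^{L+1}/K.
$$
The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality give $\mathrm{TV}(\mathcal P_+,\mathcal P_-)\le\sqrt{(1+\chi)^{L+1}/K}$. ∎
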